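# Possibility of Learning with Two-Point Beliefs in Strictly Concave Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** A C(2)-set, introduced by Fujiwara-Greve and Nielsen, is a product set of actions closed under best responses to beliefs with at most two actions in the support. In finite games such sets can keep a learning process away from every Nash equilibrium. We study games with compact convex action sets in Euclidean spaces and continuous payoffs that are strictly concave in one's own action. In these games every compact C(2)-set contains a Nash equilibrium, whatever the dimension and the number of players. The proof rests on an extension of Brouwer's theorem to sets that need not be convex.

It follows that in each such game, adaptive players who respond to random mixtures of two past observations almost surely visit the ε-equilibria infinitely often, if their memory is long enough for the game and for ε. In two-player games that are generic in the supremum norm, one-period memory and two steps of reasoning suffice for every ε. Both strict concavity and a full range of weights matter: equilibrium can be missed under strict quasi-concavity, or when an interval of weights is never used.

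JEL classification numbers: C62, C73.

Key words: learning, behavior rule, curb set, concave game, fixed point.

## 1 Introduction

We ask how many actions of the opponent a player must be able to weigh at once for best responses to lead to an equilibrium. The question comes from Fujiwara-Greve and Nielsen [7]. They consider weak-curb sets, which are closed under best responses to single actions, and C(2)-sets, which are closed under best responses to mixtures of two. Their impossibility result shows that no fixed number is enough in finite games. For each $n$ they construct a game in which beliefs over $n$ actions never lead out of a cycle that misses the unique equilibrium.

Many economic games have more structure. Consider two programs that set quantities in $d$ markets, with profits strictly concave in own quantities. Each program hedges between two scenarios for its rival. If $d=1$, varying the weight on the scenarios sweeps out an interval, and the intermediate value theorem locates an equilibrium. If $d$ is large, it sweeps out only a curve in a large space. One might therefore expect the necessary number of scenarios to grow with $d$.

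We show that two are enough. In a strictly concave game with finite-dimensional actions, every compact C(2)-set contains a Nash equilibrium (Proposition 1). Hence the minimal compact C(2)-sets, the minimal compact curb sets and the Nash equilibria coincide.

We then give three learning results, none of which uses experimentation in actions.

- In two-player games that are generic in the supremum norm, the conservative rule and the M2 rules of [7] suffice, with one-period memory. If they are used with enough diversity, a Nash equilibrium is almost surely a limit point of play (Proposition 2).
- In every two-player strictly concave game, finitely many deeper rules with two-point beliefs reach an ε-equilibrium. The rules depend on the game and on ε, but the same rules work in all sufficiently fine finite approximations (Proposition 3).
- With any number of players, a long enough memory can replace depth of reasoning (Proposition 4).

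The processes return to approximate equilibria infinitely often. We obtain absorption only when players become conservative there. We do not know whether genericity can be dropped from Proposition 2.

Let us compare these results with earlier work. A compact curb set (Basu and Weibull [1]) supports an equilibrium by Glicksberg's theorem [9], but this argument uses beliefs of unrestricted support. For continuously differentiable payoffs, Carathéodory's theorem applied to the first-order conditions reduces the support to $d+1$ points. Proposition 1 reduces it to two, which is the least possible, and needs no differentiability.

Hurkens [13] obtains convergence to minimal curb sets in finite games from long memory or unbounded reasoning, without a fixed bound on the support. Fujiwara-Greve and Nielsen [7, 8] show that fixed memory and depth are insufficient. Hart and Mas-Colell [12] reach equilibrium with short memory by random search over actions. Liu and Ziegler [17] use the topology of best-reply regions to study what level-based reasoning can exclude in small finite games.

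The fixed point argument borrows from three sources. Its first step adapts Dugundji's extension argument for equiconnected spaces [5]. Combining the mod $p$ theorem with a covering bound for periodic points goes back to Steinlein [21]; see Mallet-Paret and Nussbaum [18] for this theory. Our marker function is a periodic version of the towers of Bonatti and Crovisier [2] and the markers of Gutman [10]. We are not aware of an earlier statement of the resulting theorem, Lemma 1. The proof of Proposition 2 follows a one-sided form of Harsanyi's tracing procedure [11].

Section 2 gives examples. Section 3 contains the results for one-period memory, and Section 4 treats longer memory and more players. The two longer proofs are in the Appendix.

## 2 Motivating Examples

**Example 1: A gap in the weights creates a trap.**

Let $W$ be a closed proper subset of $[0,1]$ that contains $0$ and $1$ and is symmetric under $w\mapsto 1-w$. Suppose that players use only two-point beliefs with weights in $W$. Choose $\alpha<\alpha'$ with $[\alpha,\alpha']\subset[0,1]\setminus W$. Let $g$ be continuous and nondecreasing, equal to $0$ on $[0,\alpha]$ and to $1$ on $[\alpha',1]$. Both action sets are $[0,1]$, and

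$$u_1=-(a_1-g(a_2))^2,\qquad u_2=-(a_2-1+g(a_1))^2 .$$

Player 1's best response is the expectation of $g$, and player 2's is the expectation of $1-g$.

Let $W'$ be a closed neighborhood of $W$ that misses $[\alpha,\alpha']$. Take a belief over two points of $W'$ with weight $w\in W$. Its best response belongs to $\{0,1,w,1-w\}\subset W$, so play never leaves $W'\times W'$. An equilibrium in this set would satisfy $a_1,a_2\in\{0,1\}$, $a_1=a_2$ and $a_2=1-a_1$, which is impossible. The trap persists in all uniformly nearby strictly concave games, since their best responses to these beliefs remain in $W'$.

With $W=\{0,1\}$ we obtain a weak-curb set without an equilibrium. With $W=\{0,1/s,\dots,1\}$, the same game traps players who respond to the empirical distribution of a sample of size $s$, as in Young [22].

**Example 2: A C(2)-set that is neither convex nor curb.**

Let both action sets be $[0,1]^4$ and let $u_i=-|a_i-g(a_j)|^2$. Here $g(x)=(s,s^2,s^3,s^4)$, where $s$ is the first coordinate of $x$. Let $K$ be the union of all chords of the curve $g([0,1]^4)$. Then $K\times K$ is a compact C(2)-set.

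The set $K$ is a smooth image of $[0,1]^3$, so it has measure zero. Best responses to arbitrary beliefs on $K$ fill the convex hull of the curve, which has interior points. Thus the usual existence arguments, based on convexity or on the curb property, do not apply to C(2)-sets.

**Example 3: Strict quasi-concavity is not enough.**

Let both action sets be an equilateral triangle with unit sides. Let $V$ be its vertex set and $R$ its rotation by $120^\circ$. The payoffs

$$u_1=-|a_1-a_2|^{0.9},\qquad u_2=-|a_2-Ra_1|^{0.9}$$

are strictly quasi-concave in one's own action. A best response to a belief over two vertices lies on the edge joining the two corresponding targets. Expected payoff is strictly convex along that edge, so every best response is a vertex. Hence $V\times V$ is a C(2)-set.

Suppose that an equilibrium has supports $S_1,S_2\subset V$. Then $S_1\subset S_2\subset RS_1$, so both supports equal $V$, and indifference makes both strategies uniform. Against a uniform strategy a vertex yields $-2/3$, while the center yields $-3^{-0.45}>-2/3$. This C(2)-set therefore supports no equilibrium, pure or mixed.

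## 3 Possibility of Learning with One-Period Memory

### 3.1 Model

A stage game $G=(A_1,A_2,u_1,u_2)$ is *strictly concave* if each $A_i\subset\mathbb R^{d_i}$ is nonempty, compact and convex, and each $u_i(a_i,a_j)$ is jointly continuous and strictly concave in $a_i$. Write $A=A_1\times A_2$. For $x,y\in A_j$ and $w\in[0,1]$, let

$$b_i(x,y,w)=\arg\max_{a_i\in A_i}\,\big[(1-w)u_i(a_i,x)+w\,u_i(a_i,y)\big],$$

and let $BR_i(x)=b_i(x,x,0)$. The maximizer is unique. Since limits of maximizers are maximizers, $b_i$ is jointly continuous in $(x,y,w)$ and in $u_i$, where payoffs carry the supremum norm.

All Nash equilibria of such a game are pure. The *regret* at $a\in A$ is

$$r(a)=\max_i\,\big[u_i(BR_i(a_j),a_j)-u_i(a_i,a_j)\big].$$

The set of *ε-equilibria* is $E_\epsilon=\{a: r(a)<\epsilon\}$. It is open in $A$. By compactness, every neighborhood of the set of Nash equilibria contains $E_\epsilon$ for small $\epsilon$.

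A nonempty product set $C_1\times C_2$ is a *C(2)-set* if $b_i(x,y,w)\in C_i$ for both $i$, all $x,y\in C_j$ and all $w\in[0,1]$. It is a *curb set* if each $C_i$ contains the best responses to all probability distributions on $C_j$. The closure of a C(2)-set is a C(2)-set. Minimality will always be taken among compact sets.

In period $t$ the players observe $h=a(t-1)$. A behavior rule maps $h$ to an action. We take the following rules from [7].

**S0 rule (conservative rule):** $a_i(t)=h_i$.

**M2 rule with weight $w$:** $a_i(t)=b_i(h_j,BR_j(h_i),w)$. The player expects the opponent to repeat the last action with probability $1-w$, and to best respond with probability $w$. Weight $0$ gives the adaptive rule $a_i(t)=BR_i(h_j)$.

We also use the higher mixed rules of [7], restricted so that every belief in the hierarchy has at most two points.

**Two-point rules:** S0 is the two-point rule of depth $0$. If $\rho,\rho'$ are two-point rules of player $j$ of depth at most $n$, and $w\in[0,1]$, then $h\mapsto b_i(\rho(h),\rho'(h),w)$ is a two-point rule of player $i$ of depth at most $n+1$.

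Every two-point rule is continuous in $h$. A *learning process* consists of an initial observation and a random, possibly history-dependent, choice of rules in each period.

### 3.2 Minimal C(2)-sets are Nash equilibria

**Proposition 1** *In a strictly concave game, every compact C(2)-set contains a Nash equilibrium. The minimal C(2)-sets and the minimal curb sets are exactly the singletons consisting of a Nash equilibrium.*

The proposition follows from a fixed point theorem.

**Lemma 1** *Let $X\subset\mathbb R^d$ be nonempty and compact. Let $f:X\to X$ and $\lambda:X\times X\times[0,1]\to X$ be continuous, and suppose that for all $x,y,w$,*

$$\lambda(x,y,0)=f(x),\qquad \lambda(x,y,1)=f(y),\qquad \lambda(x,x,w)=f(x).\tag{1}$$

*Then $f$ has a fixed point.*

Proof: See Appendix.

For example, a continuous self-map of a nonempty compact set $X\subset\mathbb R^d$ has a fixed point whenever the segment joining any two of its values lies in $X$. For convex $X$ this is Brouwer's theorem.

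The first two identities in (1) make $f$ homotopic to a constant map. That would be enough on a polyhedron, but a C(2)-set has no assumed local regularity, and even a contractible compact subset of $\mathbb R^3$ can lack the fixed point property (Kinoshita [14]). We use the third identity to extend the iterate $f^d$ to a map from $\mathbb R^d$ into $X$. This yields periodic points. The main work is to pass from periodic points to a fixed point.

Proof of Proposition 1: Let $X$ be a compact C(2)-set. Define

$$f(x)=(BR_1(x_2),BR_2(x_1)),\qquad \lambda(x,y,w)=(b_1(x_2,y_2,w),\,b_2(x_1,y_1,w)).$$

These maps satisfy the assumptions of Lemma 1, and a fixed point of $f$ is a Nash equilibrium. Since best responses are unique, each equilibrium forms a singleton curb set. Every curb set is a C(2)-set, so the second assertion follows. ■

The proof uses concavity only to make best responses to two-point beliefs unique. By Example 1, two-point beliefs cannot be replaced by one-point beliefs.

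### 3.3 Limit actions under M2 rules

An M2 rule combines two particular actions, so a process using these rules might explore only part of a C(2)-set. We show that generically it still comes arbitrarily close to an equilibrium.

Fix $A_1$ and $A_2$. Let $\mathcal G$ be the set of strictly concave games on them, with the supremum norm. It is a Baire space. Indeed, the games with continuous payoffs concave in one's own action form a complete metric space. Within it, $\mathcal G$ is the intersection over $k$ of the open sets on which the midpoint inequality is strict for all pairs of own actions at distance at least $1/k$.

The following diversity condition is modeled on the one in Proposition 3 of [7]. Here $c>0$ is a constant and $|W|$ denotes Lebesgue measure.

**(D)** Given the history, for each $i$ and each Borel set $W\subset[0,1]$, the probability that player $i$ uses an M2 rule with weight in $W$ while the opponent uses S0 is at least $c|W|$.

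**Proposition 2** *For each $\epsilon>0$ there is an open and dense set $\mathcal G_\epsilon\subset\mathcal G$ with the following property. If $G\in\mathcal G_\epsilon$ and (D) holds whenever the observation is outside $E_\epsilon$, then from every initial observation the process almost surely visits $E_\epsilon$ infinitely often. In particular:*

*(a) If in addition both players use S0 whenever the observation is in $E_\epsilon$, play is almost surely absorbed at an ε-equilibrium in finite time.*

*(b) If $G$ belongs to the dense $G_\delta$ set $\bigcap_k\mathcal G_{1/k}$ and (D) always holds, then almost surely some Nash equilibrium is a limit point of play.*

Proof: See Appendix.

The idea is to let player 1 stay conservative while player 2 revises. As the weight varies from $0$ to $1$, a connected set of rest points of player 2's rule leads to an equilibrium action. These rest points may be unstable. After a small change in player 1's payoff, however, a suitable sequence of weights can follow them. The change is small in the supremum norm, and we make no claim about smoother topologies.

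Compare this with Example 1. A finite set of two-point rules uses only finitely many weights. However deep the rules are, they are trapped in a nonempty open set of games on $[0,1]^2$. The conservative rule together with the full family of M2 rules is trapped in no such set.

### 3.4 Deeper rules and finite stage games

With deeper rules we can cover every strictly concave game, and also return to finite games. A *δ-grid game* of $G$ is its restriction to finite subsets of the $A_i$ that come within distance $\delta$ of every action. Rules in a grid game use best responses within the grid, with ties broken arbitrarily. As in [7], a C(2)-set of a grid game must contain all best responses to its two-point beliefs. The set $E_\epsilon$ still refers to $G$.

**Proposition 3** *For every strictly concave game $G$ and every $\epsilon>0$, there are finite sets $B_1,B_2$ of two-point rules and $\delta>0$ such that the following hold in $G$ and in all its δ-grid games.*

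*(a) At every observation, some pair in $B_1\times B_2$ prescribes a profile in $E_\epsilon$, however ties are broken.*

*(b) Every C(2)-set meets $E_\epsilon$.*

*(c) If in each period, given the history, every pair in $B_1\times B_2$ is used with probability at least $c>0$, then the process almost surely visits $E_\epsilon$ infinitely often.*

Proof: Fix $h\in A$, and let $C_i$ be the set of actions prescribed at $h$ by player $i$'s two-point rules. Then $C_1\times C_2$ is a C(2)-set. Its closure contains an equilibrium, so some pair of rules maps $h$ into $E_\epsilon$. The same pair works in a neighborhood of $h$. A finite subcover of $A$ gives $B_1,B_2$ and proves (a) for $G$.

Suppose that (a) fails in $\delta_k$-grid games at observations $h^k$, where $\delta_k\to0$. We may assume $h^k\to h$. For a fixed rule $\rho$, any actions it prescribes at $h^k$ in these games converge to $\rho(h)$. This follows by induction on depth: the two actions in the belief converge, so every limit of grid best responses maximizes the limiting expected payoff over $A_i$, and that maximizer is unique. The pair that works at $h$ in $G$ therefore works at $h^k$ for large $k$, a contradiction.

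Two-point rules never lead out of a C(2)-set, so (a) implies (b). Under the assumption of (c), each period's profile lies in $E_\epsilon$ with conditional probability at least $c$. This proves (c). ■

The rules must depend on $G$, by Example 1. But neither their depth nor their number grows as the grid is refined.

## 4 Longer Memory and More Players

Now allow any finite number of players, with the same assumptions on action sets and payoffs. A two-point belief of player $i$ is a distribution over two profiles of the other players. Define $b_i$, regret and C(2)-sets accordingly, and put

$$\lambda(x,y,w)=\big(b_i(x_{-i},y_{-i},w)\big)_i .$$

This map satisfies (1), so Proposition 1 holds with the same proof.

Suppose that players remember the last $m$ profiles. For $1\le k,l\le m$, the *adaptive rule* $(k,l,w)$ prescribes

$$a_i(t)=b_i\big(a_{-i}(t-k),\,a_{-i}(t-l),\,w\big).$$

It requires no knowledge of the other players' payoffs. Assume that, given the history, players choose their rules independently. Assume also that there is $c>0$ such that each player chooses any given pair $(k,l)$, with a weight in any given Borel set $W$, with probability at least $c|W|$.

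**Proposition 4** *For every strictly concave game with finitely many players and every $\epsilon>0$, there is $m_0$ such that, if $m\ge m_0$, the above process almost surely visits $E_\epsilon$ infinitely often from every initial history.*

Proof: Given $h\in A$, consider finite sequences $x^0=h,x^1,\dots,x^K$ in which each $x^s$, $s\geq1$, equals $\lambda(x^k,x^l,w_s)$ for some $k,l<s$ and some weight $w_s$. Let $X_h$ be the set of their endpoints. Concatenating two sequences, without repeating $x^0$, shows that $X_h$ is closed under $\lambda$. So is its closure, which contains an equilibrium by Lemma 1. Hence some sequence ends in $E_\epsilon$.

By continuity there is $\zeta>0$ such that the endpoint remains in $E_\epsilon$ when $h$ and each player's weights are changed by less than $\zeta$. Since $A$ is compact, finitely many sequences serve all starting profiles. Let $m_0\ge1$ bound their lengths.

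If $m\ge m_0$, each term is still in memory when it is needed. Thus, after any history, the probability of being in $E_\epsilon$ now or within $m_0$ periods is bounded below by a positive constant. The conclusion follows. ■

## References

[1] K. Basu, J. Weibull, Strategy Subsets Closed under Rational Behavior, Economics Letters, 36 (1991), 141-146.

[2] C. Bonatti, S. Crovisier, Récurrence et généricité, Inventiones Mathematicae, 158 (2004), 33-104.

[3] F. Browder, On Continuity of Fixed Points under Deformations of Continuous Mappings, Summa Brasiliensis Mathematicae, 4 (1960), 183-191.

[4] A. Dold, Fixed Point Indices of Iterated Maps, Inventiones Mathematicae, 74 (1983), 419-435.

[5] J. Dugundji, Locally Equiconnected Spaces and Absolute Neighborhood Retracts, Fundamenta Mathematicae, 57 (1965), 187-193.

[6] R. Engelking, Dimension Theory, North-Holland, Amsterdam, 1978.

[7] T. Fujiwara-Greve, C. K. Nielsen, Possibility and Impossibility of Learning with Limited Behavior Rules, manuscript, February 2004.

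[8] T. Fujiwara-Greve, C. K. Nielsen, Algorithms May Not Learn to Play a Unique Nash Equilibrium, Journal of Computational Social Science, 2021.

[9] I. Glicksberg, A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points, Proceedings of the American Mathematical Society, 3 (1952), 170-174.

[10] Y. Gutman, Mean Dimension and Jaworski-Type Theorems, Proceedings of the London Mathematical Society, 111 (2015), 831-850.

[11] J. Harsanyi, The Tracing Procedure, International Journal of Game Theory, 4 (1975), 61-94.

[12] S. Hart, A. Mas-Colell, Stochastic Uncoupled Dynamics and Nash Equilibrium, Games and Economic Behavior, 57 (2006), 286-303.

[13] S. Hurkens, Learning by Forgetful Players, Games and Economic Behavior, 11 (1995), 304-329.

[14] S. Kinoshita, On Some Contractible Continua without Fixed Point Property, Fundamenta Mathematicae, 40 (1953), 96-98.

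[15] J. Krasinkiewicz, On Mappings with Hereditarily Indecomposable Fibers, Bulletin of the Polish Academy of Sciences, Mathematics, 44 (1996), 147-156.

[16] M. Levin, Bing Maps and Finite-Dimensional Maps, Fundamenta Mathematicae, 151 (1996), 47-52.

[17] S. Liu, G. Ziegler, Robust Downward Reasoning and Rationalizability, arXiv:2611.41416, 2026.

[18] J. Mallet-Paret, R. Nussbaum, Asymptotic Fixed Point Theory and the Beer Barrel Theorem, Journal of Fixed Point Theory and Applications, 4 (2008), 203-245.

[19] E. Solan, O. Solan, Browder's Theorem through Brouwer's Fixed Point Theorem, arXiv:2107.02428, 2021.

[20] H. Steinlein, Ein Satz über den Leray-Schauderschen Abbildungsgrad, Mathematische Zeitschrift, 126 (1972), 176-208.

[21] H. Steinlein, Borsuk-Ulam Sätze und Abbildungen mit kompakten Iterierten, Dissertationes Mathematicae, 177 (1980).

[22] H. P. Young, The Evolution of Conventions, Econometrica, 61 (1993), 57-84.

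[23] P. Zabreiko, M. Krasnosel'skii, Iterations of Operators and Fixed Points, Soviet Mathematics Doklady, 12 (1971), 294-298.

## APPENDIX

Write $\operatorname{ind}(F,V)$ for the fixed point index of a continuous map $F:\mathbb R^N\to\mathbb R^N$ on an open set $V$ in which its fixed points form a compact set. The index depends only on $F|_V$. It is $0$ if $V$ contains no fixed point. It is $1$ if $F$ has bounded image and $V$ contains all its fixed points. We use four further published results.

**(F1) The mod $p$ theorem** ([20], [23]; see also [4]). Let $p$ be prime. If the fixed points of $F^p$ in $V$ form a compact set that $F$ maps into itself, then $\operatorname{ind}(F^p,V)\equiv\operatorname{ind}(F,V)\pmod p$.

**(F2) Ostrand's theorem** (see [6], Section 3.2). Every finite open cover of a compact metric space of covering dimension at most $d$ has a finite open refinement that is a union of $d+1$ families, each consisting of pairwise disjoint sets.

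**(F3) Browder's theorem** ([3]; see also [19]). Let $K$ be a nonempty compact convex subset of a Euclidean space, and let $g:[0,1]\times K\to K$ be continuous. Then $\{(w,y):g(w,y)=y\}$ has a connected subset that meets both $\{0\}\times K$ and $\{1\}\times K$.

**(F4) Existence of Bing maps** ([15], [16]). Every compact metric space admits a continuous real function such that every continuum contained in a level set is hereditarily indecomposable. In particular, no level set contains an arc, so the function is nonconstant along every nonconstant path.

### Proof of Lemma 1

We may assume $d\ge1$.

**Step 1:** There is a continuous map $\Phi:\mathbb R^d\to X$ with $\Phi=f^d$ on $X$.

Proof: For $x_0,\dots,x_k\in X$ and a probability vector $t=(t_0,\dots,t_k)$, define $\lambda_k(x_0,\dots,x_k;t)\in X$ recursively. Let $\lambda_0(x_0;1)=x_0$. For $k\ge1$ and $t_k<1$, let

$$\lambda_k(x_0,\dots,x_k;t)=\lambda\Big(\lambda_{k-1}\big(x_0,\dots,x_{k-1};\tfrac{(t_0,\dots,t_{k-1})}{1-t_k}\big),\ f^{k-1}(x_k),\ t_k\Big).$$

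For $t_k=1$, let the value be $f^k(x_k)$. Induction and (1) give three properties.

(i) The map $\lambda_k$ is continuous. At $t_k=1$ this holds because $\lambda(x,y,w)\to f(y)$ uniformly as $w\to1$.

(ii) Its value does not depend on $x_l$ when $t_l=0$.

(iii) $\lambda_k(x,\dots,x;t)=f^k(x)$.

Take a locally finite triangulation of the open set $\mathbb R^d\setminus X$ in which each simplex has diameter at most its distance from $X$. One is obtained by subdividing Whitney cubes. Pass to the barycentric subdivision, and label each vertex by the dimension of the simplex of which it is the barycenter. Every $d$-simplex now has one vertex of each label $0,\dots,d$.

For each vertex $v$, choose a nearest point $\bar v\in X$. If $z=\sum_l t_lv_l$ lies in a $d$-simplex whose vertex $v_l$ has label $l$, put

$$\Phi(z)=\lambda_d(\bar v_0,\dots,\bar v_d;t).$$

By (ii), these definitions agree on common faces. So $\Phi$ is continuous outside $X$.

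Put $\Phi=f^d$ on $X$. In the displayed formula, $|\bar v_l-z|\le3\operatorname{dist}(z,X)$. Hence, as $z\to x\in X$, all the $\bar v_l$ tend to $x$. Uniform continuity of $\lambda_d$ and (iii) give $\Phi(z)\to f^d(x)$. //

Suppose from now on that $f$ has no fixed point. Put $M=d+2$ and $L=2M$, and fix a prime $p>L^{d+2}$. Let

$$P=\{x\in X:f^p(x)=x\}.$$

This compact set is nonempty, by Brouwer's theorem applied to $f^{p-d}\circ\Phi$ on a ball containing $X$. The map $f$ restricts to a homeomorphism of $P$, and every orbit in $P$ has exactly $p$ points.

**Step 2:** There are continuous functions $\varphi_0,\dots,\varphi_d:P\to[0,1]$ such that, on every orbit, each $\varphi_j$ is positive at no more than one point, and some $\varphi_j$ takes the value $1$.

Proof: Let $Q$ be the orbit space and $q:P\to Q$ the projection, which is an open map. The space $Q$ is compact and metrizable. Every point of $P$ has a compact neighborhood on which $q$ is injective. Thus $Q$ is a finite union of closed sets homeomorphic to subsets of $\mathbb R^d$, and $\dim Q\le d$ by the sum theorem for dimension [6].

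Cover $Q$ by finitely many sets $q(O)$, where $O\subset P$ is open and $q|_O$ is injective. Apply (F2), and lift each member of the refinement into one corresponding set $O$. Let $U_j$ be the union of the lifts from family $j$. Every orbit meets each open set $U_j$ at most once, and meets at least one of them.

The continuous function

$$x\mapsto\max_{j,i}\operatorname{dist}(f^i(x),P\setminus U_j)$$

is therefore positive on $P$. Let $\kappa>0$ be its minimum, and put $\varphi_j(x)=\min\{1,\operatorname{dist}(x,P\setminus U_j)/\kappa\}$. //

**Step 3:** There is a continuous $\theta:P\to[0,1]$ such that, for each $x\in P$, some $k\in\{0,\dots,p-2d\}$ satisfies

$$\theta(f^k(x))=1,\qquad \theta(f^{k+l}(x))=0\quad(1\le l\le d-1).\tag{2}$$

Proof: For $j=0,\dots,d$, let $S_j=\{L^{j+1},2L^{j+1},\dots,ML^{j+1}\}$. Define

$$\theta(x)=\max_j\ \max_{s\in S_j}\ \varphi_j(f^{-s}(x)).$$

Fix $x$ and index its orbit by $\mathbb Z/p\mathbb Z$, with the cyclic distance. By Step 2, there are translates $T_j$ of the $S_j$ such that $\theta(f^i(x))=0$ for $i\notin\bigcup_jT_j$. Moreover, for some $j^*$ we have $\theta(f^i(x))=1$ for all $i\in T_{j^*}$. Since $ML^{d+1}<p/2$, the distance between distinct points of $T_j$ lies between $L^{j+1}$ and $(M-1)L^{j+1}$.

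For $j<j'$, at most one pair in $T_j\times T_{j'}$ is at distance less than $d$. To see this, let $(i,i')$ and $(h,h')$ be two such pairs. The distance from $i'$ to $h'$ is less than $(M-1)L^{j+1}+2d\le L^{j'+1}$, so $i'=h'$. The distance from $i$ to $h$ is then less than $2d<L$, so $i=h$.

Consequently at most $d$ points of $T_{j^*}$ are at distance less than $d$ from some other $T_j$. At most one point of $T_{j^*}$ lies among the residues $p-2d+1,\dots,p-1$. Since $T_{j^*}$ has $d+2$ points, some point $k$ is of neither kind. None of $k+1,\dots,k+d-1$ belongs to any $T_j$, so $k$ satisfies (2). //

Let $Y=(\mathbb R^d)^d$, and embed $X$ in $Y$ by

$$e(x)=(x,f(x),\dots,f^{d-1}(x)).$$

**Step 4:** There are a continuous map $F:Y\to Y$ and an open set $V\supset e(P)$ such that $F\circ e=e\circ f$ and $F^{p-d}(V)\subset e(X)$.

Proof: Extend $f$ to a continuous map $\tilde f:\mathbb R^d\to\mathbb R^d$ by Tietze's theorem. For $s\in[0,1]$, define

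$$F_s(y_1,\dots,y_d)=\big(y_2,\dots,y_d,\ (1-s)\tilde f(y_d)+s\,\Phi(y_1)\big).$$

At $y=e(x)$, both $\tilde f(y_d)$ and $\Phi(y_1)$ equal $f^d(x)$. Hence $F_s\circ e=e\circ f$ for every $s$. Also, the last coordinate of $F_1(y)$ is $\Phi(y_1)\in X$, so

$$F_0^{\,d-1}(F_1(y))=e(\Phi(y_1))\in e(X)\qquad\text{for all }y\in Y.\tag{3}$$

Extend $\theta\circ e^{-1}$ from $e(P)$ to a continuous $\tilde\theta:Y\to[0,1]$. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Put $\tau=\chi\circ\tilde\theta$ and

$$F(y)=F_{\tau(y)}(y).$$

Then $F$ is continuous and $F\circ e=e\circ f$.

Take $x\in P$ and $k$ as in Step 3. By (2) and continuity, every $y$ in some open neighborhood of $e(x)$ satisfies $\tau(F^k(y))=1$ and $\tau(F^{k+l}(y))=0$ for $1\le l\le d-1$. By (3), $F^{k+d}(y)\in e(X)$. Since $k+d\le p-d$ and $F$ maps $e(X)$ into itself, $F^{p-d}(y)\in e(X)$. Let $V$ be the union of these neighborhoods. //

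**Step 5:** The fixed points of $F^p$ in $V$ form the set $e(P)$, and $\operatorname{ind}(F^p,V)=1$.

Proof: Define $H(y)=e(\Phi(y_1))$ and $\Psi=H\circ F^{p-d}$ on all of $Y$. The image of $\Psi$ lies in the compact set $e(X)$, and $\Psi(e(x))=e(f^p(x))$. Its set of fixed points is therefore exactly $e(P)\subset V$. Hence $\operatorname{ind}(\Psi,V)=1$.

On $e(X)$ we have $H=F^d$. By Step 4, it follows that $\Psi=F^p$ throughout $V$. This proves both assertions. //

The set $e(P)$ is compact and $F$ maps it into itself. A fixed point of $F$ in $V$ would belong to $e(P)$ and would give a fixed point of $f$. Thus $\operatorname{ind}(F,V)=0$. By Step 5 and (F1), $1\equiv0\pmod p$, a contradiction. ■

### Proof of Proposition 2

A *move* is a transition in which one player uses an M2 rule and the other uses S0. Let $\mathcal G_\epsilon$ be the set of games in $\mathcal G$ in which, from every profile, some finite sequence of moves ends in $E_\epsilon$.

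**Step 1:** The set $\mathcal G_\epsilon$ is open, and its games have the stated recurrence property.

Proof: Fix a sequence of movers and weights. The regret at its endpoint is jointly continuous in the game, the starting profile and the weights. If that regret is below $\epsilon$, it remains so when all these data change by less than some $\zeta>0$.

Let $G\in\mathcal G_\epsilon$. By compactness of $A$, finitely many sequences serve all starting profiles, for all games near $G$. This proves openness.

Let $K$ bound the lengths of these sequences, and let $\zeta\in(0,1)$ be a common tolerance for their weights. After any history, (D) gives probability at least $(c\zeta)^K$ of following a suitable sequence until $E_\epsilon$ is entered. Hence from every date onward the process almost surely visits $E_\epsilon$. //

It remains to prove density. Fix $G\in\mathcal G$ and $\sigma>0$. Below, $BR_i$ and $b_i$ refer to $G$. By uniform continuity, choose $\eta>0$ such that, for all $y,y'\in A_2$ and $z\in A_1$,

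$$|y-y'|\le2\eta\ \Rightarrow\ |BR_1(y)-BR_1(y')|\le\sigma,\tag{4}$$

$$|y-y'|\le3\eta\ \Rightarrow\ |u_2(y,z)-u_2(y',z)|<\epsilon.\tag{5}$$

A *long path* is a path $w\mapsto b_2(x,z,w)$, restricted to a closed interval of weights, whose endpoints are at least $\eta$ apart.

**Step 2:** There is a continuous $\beta:A_2\to A_1$ with $|\beta-BR_1|\le\sigma$ and the following property. If a long path stays within $2\eta$ of a point $\hat y\in A_2$, then it contains a point $y$ with $\beta(y)=BR_1(\hat y)$.

Proof: Let $\psi:A_2\to\mathbb R$ be given by (F4). Long paths are parametrized by a compact set of quadruples $(x,z,w_0,w_1)$. The oscillation of $\psi$ along the path is continuous and positive on this set. Choose $N$ so that $N\psi$ has oscillation at least $1$ along every long path.

Let $\xi:\mathbb R\to A_1$ be a continuous surjection of period $1$, obtained by running a space-filling curve forward and backward. Then $\xi(N\psi(y))$ takes every value in $A_1$ along every long path.

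Define $\beta(y)$ as the point nearest to $\xi(N\psi(y))$ in the closed ball of radius $\sigma$ about $BR_1(y)$. This point depends continuously on $y$. It lies on the segment between $BR_1(y)$ and $\xi(N\psi(y))$, so it belongs to $A_1$.

On a long path within $2\eta$ of $\hat y$, choose $y$ with $\xi(N\psi(y))=BR_1(\hat y)$. By (4), this value already lies in the ball about $BR_1(y)$. Hence $\beta(y)=BR_1(\hat y)$. //

**Step 3:** There is a game $G'\in\mathcal G$, with the same $u_2$, in which player 1's best response to $y$ is $\beta(y)$. Its distance from $G$ tends to $0$ with $\sigma$.

Proof: Put

$$u_1'(z,y)=\min\{u_1(z,y),\,u_1(\beta(y),y)\}-\sigma|z-\beta(y)|^2.$$

This function is continuous and strictly concave in $z$, and it is maximized at $z=\beta(y)$. Moreover,

$$0\le u_1(z,y)-u_1'(z,y)\le u_1(BR_1(y),y)-u_1(\beta(y),y)+\sigma(\operatorname{diam}A_1)^2.$$

Since $|\beta-BR_1|\le\sigma$, the right side tends uniformly to $0$ with $\sigma$. //

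**Step 4:** $G'\in\mathcal G_\epsilon$.

Proof: Suppose that, from some profile, no sequence of moves in $G'$ reaches an ε-equilibrium of $G'$. Let $x$ be player 1's action in that profile. Call $y\in A_2$ *reachable* if $(x,y)$ can be reached from it.

The action $BR_2(x)$ is reachable, by the adaptive rule. If $y$ is reachable, player 2's M2 rules make every point of the path

$$\gamma_y(w)=b_2(x,\beta(y),w),\qquad 0\le w\le1,$$

reachable. Player 1's adaptive rule also leads from $(x,y)$ to $(\beta(y),y)$. Player 1 has no regret there, so player 2's regret must be at least $\epsilon$. Since $\gamma_y(1)=BR_2(\beta(y))$, (5) gives

$$|\gamma_y(1)-y|>3\eta\qquad\text{for every reachable }y.\tag{6}$$

Apply (F3) to $g(w,y)=b_2(x,BR_1(y),w)$. By connectedness there are pairs $(w_k,y_k)$, $k=0,\dots,K$, with $K\ge1$, $w_0=0$ and $w_K=1$, such that

$$y_k=b_2(x,BR_1(y_k),w_k),\qquad |y_{k+1}-y_k|\le\eta .$$

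We construct reachable actions $y_k'$ satisfying

$$|y_k'-y_k|\le2\eta,\qquad \gamma_{y_k'}(w_k)=y_k.\tag{7}$$

For $k=0$, take $y_0'=y_0=BR_2(x)$.

Suppose that (7) holds for some $k<K$. By (6), $|\gamma_{y_k'}(1)-y_k|>\eta$. Follow $\gamma_{y_k'}$ from the weight $w_k$ toward the weight $1$, until its distance from $y_k$ first equals $\eta$. This gives a long path of reachable actions, all within $2\eta$ of $y_{k+1}$. By Step 2, it contains a point $y_{k+1}'$ with $\beta(y_{k+1}')=BR_1(y_{k+1})$. Then

$$\gamma_{y_{k+1}'}(w_{k+1})=b_2(x,BR_1(y_{k+1}),w_{k+1})=y_{k+1},$$

so (7) holds for $k+1$.

At $k=K$ we have $w_K=1$, and (7) gives $|\gamma_{y_K'}(1)-y_K'|\le2\eta$. This contradicts (6). //

Steps 2-4 show that $\mathcal G_\epsilon$ is dense, and part (a) follows at once from Step 1. The intersection in (b) is dense by Baire's theorem. For a game in that intersection, Step 1 gives $\liminf_t r(a(t))=0$ almost surely. Since $A$ is compact and $r$ is continuous, a subsequence of play converges to a Nash equilibrium. ■
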